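# A square root law for damped quasi-Newton preconditioning in nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much of the ill-conditioning of a nonconvex problem can be removed by a preconditioner built from function and gradient values. Let the gradient be 1-Lipschitz in the metric of an unknown matrix $I\preceq A\preceq\Gamma I$ of order $n$. Let $K=\Delta/\varepsilon^2$, where $\Delta$ bounds the initial optimality gap and $\varepsilon$ is the gradient tolerance in that metric. The classical bounds are $O(K)$ evaluations if $A$ is known and $O(\Gamma K)$ without preconditioning. We show that BFGS, equipped with the two damped vectors of Al-Baali, Caliciotti, Fasano and Roma, the damping parameter $\sqrt\Gamma$ and a bisection linesearch, needs $O(\sqrt\Gamma K+n\ln(e\Gamma))$ evaluations. Conversely, every deterministic method needs $\Omega(\sqrt\Gamma K)$ evaluations, provided $K\ge C\ln^5(e\Gamma)$ and $n\ge C\ln^2(\Gamma K)$. In this range the damped method is therefore optimal among deterministic methods as soon as $\sqrt\Gamma K\ge n\ln(e\Gamma)$. Determinism is essential: a randomized method needs only $O(K\ln(e\Gamma)+n^4\Gamma^6)$ evaluations in expectation.

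**Keywords** Nonconvex unconstrained optimization, preconditioning, quasi-Newton updates, damped techniques, oracle complexity.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is bounded below and may be nonconvex. Let $g=\nabla f$. Given $A\succ0$, we call $f$ *$A$-smooth* if

$$\|g(x)-g(z)\|_{A^{-1}}\le\|x-z\|_A\qquad\text{for all }x,z\in\mathbb R^n,\tag{1.2}$$

where $\|v\|_A^2=v^\top Av$. For a twice differentiable function this means $-A\preceq\nabla^2f\preceq A$.

Suppose that $I\preceq A\preceq\Gamma I$ and that the initial optimality gap is at most $\Delta$, and put $K=\Delta/\varepsilon^2$. The preconditioned step $-A^{-1}g$ lowers $f$ by at least $\frac12\|g\|_{A^{-1}}^2$, so it reaches $\|g\|_{A^{-1}}\le\varepsilon$ within $2K$ iterations. The corresponding bound for the step $-g/\Gamma$ is $2\Gamma K$. Quasi-Newton preconditioning tries to recover the factor $\Gamma$ without knowing $A$.

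For convex functions this can be done at an additive cost. It follows from the analysis of BFGS by Powell [24] and Byrd and Nocedal [5], whose weighted nonasymptotic form is due to Jin, Jiang and Mokhtari [16]. Other methods which compete with the best fixed preconditioner on strongly convex problems appear in [12, 18].

Without convexity BFGS may fail [9, 11]. A common remedy is to *damp* the gradient difference, following Powell [25] and Al-Baali [1], although a global convergence theory for Powell's rule has been lacking (see [13]). Al-Baali, Caliciotti, Fasano and Roma [2] used damping to build preconditioners for Nonlinear Conjugate Gradient (NCG) methods, with difficult and ill-conditioned problems as their target. They proposed two damped vectors, the first containing a free parameter $\eta$, and observed clear numerical gains. Their convergence result assumes uniformly bounded preconditioners and does not quantify any gain.

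We determine how large the gain can be in the worst case.

- *Damping removes a square root of the ill-conditioning* (Theorem 1). BFGS with both damped vectors of [2] and $\eta=\sqrt\Gamma$ needs $O(\sqrt\Gamma K+n\ln(e\Gamma))$ iterations under the Wolfe conditions. With a suitable bisection, the same bound holds for evaluations. Nothing is assumed about the generated matrices.
- *No deterministic method removes more* (Theorem 2). If $K\ge C\ln^5(e\Gamma)$ and $n\ge C\ln^2(\Gamma K)$, then $\Omega(\sqrt\Gamma K)$ evaluations are necessary, whatever the update, linesearch or memory. Here $K$ may be superpolynomial in $n$. Thus, unlike in the convex case, no learning phase of length polynomial in $n$ and $\Gamma$ eliminates the factor $\sqrt\Gamma$.
- *Randomization breaks the barrier* (Theorem 3). Gaussian steps with a learned covariance need $O(K\ln(e\Gamma)+n^4\Gamma^6)$ evaluations in expectation.

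We are not aware of earlier bounds of these three kinds for nonconvex functions. Modified BFGS methods with nonconvex guarantees in the Euclidean metric are well known [8, 20], and a double damping is used in [14]. The new point in Theorem 1 is that the damped vector of [2] satisfies Powell's curvature bound *in the unknown metric*, with a constant of order $\sqrt\Gamma$.

Theorem 2 is the main result. The lower bound $\Omega(K)$ of Carmon, Duchi, Hinder and Sidford [6] for $\Gamma=1$ uses a dimension at least as large as the number of evaluations. It therefore says nothing about runs long enough to learn a matrix. The low-dimensional bounds of [4, 15, 26] are of smaller order, and the one-dimensional bound $\Omega(K)$ of [7] excludes function values. As a step of independent interest, we prove the bound $\Omega(K)$ in dimension $O(\ln^2K)$. A separation between deterministic and randomized methods, of a different nature from ours, is known for nonsmooth problems [17].

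Section 2 fixes the model and recalls damping. Section 3 describes the damped method and Section 4 analyzes it. Section 5 proves the lower bound, Section 6 treats randomized methods, and Section 7 concludes.

We write $f_k=f(x_k)$ and $g_k=g(x_k)$. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $\lambda_m(A)$, $\lambda_M(A)$ are the extreme eigenvalues of $A$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

## 2 Preliminaries

### 2.1 The problem class and the cost of a method

**Assumption 1**

a) The function $f$ is $A$-smooth for a symmetric matrix $A$ with $I\preceq A\preceq\Gamma I$.

b) The starting point is the origin, and $f(0)-\inf f\le\Delta$.

An *evaluation* at $x$ returns $f(x)$ and $g(x)$. A method knows $n,\Gamma,\Delta,\varepsilon$, but not $A$. It is *deterministic* if each evaluation point is a function of the previous answers. Its *cost* on $(f,A)$ is the number of evaluations up to the first one at a point with $\|g\|_{A^{-1}}\le\varepsilon$. This model includes the usual NCG, preconditioned NCG and quasi-Newton methods, as well as finite-difference Newton methods.

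### 2.2 Damped vectors

Let $s$ be a step and $y$ the corresponding gradient difference. For a vector $z$ with $s^\top z>0$, set

$$\mathcal D_s(y,z)=\varphi y+(1-\varphi)z,\qquad 
\varphi=\begin{cases}\dfrac{0.8\,s^\top z}{s^\top z-s^\top y},&\text{if }s^\top y<0.2\,s^\top z,\\[2mm]1,&\text{otherwise.}\end{cases}\tag{2.3}$$

Then $0<\varphi\le1$, and $\varphi\ge0.8$ if $s^\top y\ge0$. Moreover,

$$s^\top\mathcal D_s(y,z)=\max\{s^\top y,\;0.2\,s^\top z\}.\tag{2.4}$$

The choice $z=\eta s$ is the first proposal of [2], in the form (3.12)–(3.13) of that paper. The choice $z=Bs$, with $B$ the Hessian approximation, is Powell's. Along a quasi-Newton direction it coincides with the second proposal of [2].

## 3 A doubly damped BFGS method

**Algorithm DD-BFGS**

*Step 1:* Choose $x_1$, $\eta>0$ and $c_1\in(0,1/2)$. Set $B_1=\eta I$ and $k=1$.

*Step 2:* If $g_k=0$, stop. Otherwise set $p_k=-B_k^{-1}g_k$ and $\delta_k=-g_k^\top p_k$.

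*Step 3:* Compute $0\le t_k<\alpha_k$ by linesearch (W) or (B) below, and set
$$x_{k+1}=x_k+\alpha_kp_k,\qquad s_k=(\alpha_k-t_k)p_k,\qquad y_k=g_{k+1}-g(x_k+t_kp_k).$$

*Step 4:* Set $\bar y_k=\mathcal D_{s_k}(y_k,\eta s_k)$, $\widehat y_k=\mathcal D_{s_k}(\bar y_k,B_ks_k)$ and
$$B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{\widehat y_k\widehat y_k^\top}{s_k^\top\widehat y_k}.$$
Increase $k$ by one and return to Step 2.

By (2.4), every $B_k$ is positive definite. Write $\phi(\alpha)=f(x_k+\alpha p_k)$. Both linesearches enforce

$$\phi(\alpha)\le\phi(0)-c_1\alpha\delta_k.\tag{3.5}$$

**(W)** Take $t_k=0$ and any $\alpha_k>0$ satisfying (3.5) and $\phi'(\alpha_k)\ge-c_2\delta_k$, where $c_2\in(c_1,1)$ is fixed. This is the standard Wolfe linesearch.

**(B)** If $\alpha=1$ satisfies (3.5), return $(t_k,\alpha_k)=(0,1)$ and put $j_k=0$. Otherwise set $t=0$ and, for $j=1,2,\dots$, evaluate at $\alpha=t+2^{-j}$:

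- if (3.5) fails, leave $t$ unchanged;
- if (3.5) holds and $\phi'(\alpha)-\phi'(t)\ge2^{-j/2}\delta_k/5$, return $(t_k,\alpha_k)=(t,\alpha)$ and put $j_k=j$;
- otherwise set $t=\alpha$.

In (B), a long search ends with a pair of large curvature. The resulting update will pay for the evaluations spent.

## 4 Complexity of the damped method

**Theorem 1** *Let $f$ be $A$-smooth and bounded below, and let $\rho\ge\max\{\eta/\lambda_m(A),\ \lambda_M(A)/\eta\}$. Put $\omega=1/(1-c_2)$ for (W) and $\omega=1$ for (B). Then DD-BFGS is well defined. If it performs $k\ge3n\ln(5\rho^2)$ iterations, then*

$$\Big(\prod_{i=1}^k\|g_i\|_{A^{-1}}^2\Big)^{1/k}\le\frac{5e^6\omega}{c_1}\,\frac{\rho\,(f_1-\inf f)}{k},\tag{4.6}$$

*and with (B) these iterations use at most $10k+1$ evaluations. In particular, under Assumption 1, DD-BFGS with (B), $c_1=1/4$ and $\eta=\sqrt\Gamma$ has cost at most $C(\sqrt\Gamma K+n\ln(e\Gamma))$.*

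*Proof:* Wolfe steps exist since $f$ is continuously differentiable and bounded below. Suppose (B) has not returned after trial $j$. Then (3.5) holds at $t$ and fails at $t+2^{-j}$, so $\phi'>-c_1\delta_k$ somewhere between these points. On the other hand,
$$\phi'(t)\le-\delta_k+\frac{\delta_k}5\sum_{i\ge1}2^{-i/2}<-\frac{\delta_k}2.$$
Since $\phi'$ is Lipschitz continuous, this is impossible for large $j$. Hence (B) terminates.

Let $r_i=s_i^\top\widehat y_i/s_i^\top B_is_i$. By (2.4), $5r_i\ge1$ and $s_i^\top\widehat y_i\ge s_i^\top y_i$. For (W) this gives $r_i\ge(1-c_2)/\alpha_i$. For (B) it gives $5r_i\ge2^{j_i/2}$, while $\alpha_i\ge2^{-j_i}$. In both cases

$$1/\alpha_i\le\omega(5r_i)^2.\tag{4.7}$$

By (1.2) and the choice of $\rho$,
$$\|y_i\|_{A^{-1}}^2\le\|s_i\|_A^2\le\rho\eta\|s_i\|^2,\qquad\|\eta s_i\|_{A^{-1}}^2\le\rho\eta\|s_i\|^2.$$
The convex combination $\bar y_i$ obeys the same bound, and $s_i^\top\bar y_i\ge0.2\,\eta\|s_i\|^2$. With $\widehat A=5\rho A$ we obtain the key inequality

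$$\|\bar y_i\|_{\widehat A^{-1}}^2\le s_i^\top\bar y_i.\tag{4.8}$$

Put
$$q_i=\frac{\|B_is_i\|_{\widehat A^{-1}}^2}{s_i^\top B_is_i}=\frac{\|g_i\|_{A^{-1}}^2}{5\rho\,\delta_i},$$
and let $\varphi\in[0.8,1]$ be the weight in the second damping. The map $v\mapsto\|v\|_{\widehat A^{-1}}^2/s_i^\top v$ is convex where $s_i^\top v>0$. By (4.8), its value at $\widehat y_i$ is at most $\varphi+(1-\varphi)q_i$.

Following [5], let $\psi_i=\operatorname{tr}(\widehat A^{-1}B_i)-\ln\det(\widehat A^{-1}B_i)-n\ge0$. Since $\det B_{i+1}=r_i\det B_i$,
$$\psi_{i+1}-\psi_i\le\varphi(1-q_i)-\ln r_i\le1+\ln5-\zeta_i,\qquad\zeta_i:=0.8\,q_i+\ln(5r_i)\ge0.$$
The eigenvalues of $\widehat A^{-1}B_1$ lie in $[1/(5\rho^2),1]$, so $\psi_1\le n\ln(5\rho^2)\le k/3$. Summation yields

$$\sum_{i=1}^k\zeta_i\le3k.\tag{4.9}$$

By (3.5), (4.7) and $q_i\le e^{1.6q_i}$,

$$\|g_i\|_{A^{-1}}^2=5\rho\,q_i\delta_i\le\frac{5\rho\omega}{c_1}\,e^{2\zeta_i}(f_i-f_{i+1}).\tag{4.10}$$

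Now (4.6) follows from (4.9), (4.10) and the arithmetic–geometric mean inequality. With (B), iteration $i$ uses $1+j_i\le1+3\zeta_i$ evaluations, so (4.9) also gives the evaluation count. Finally, under Assumption 1 with $\eta=\sqrt\Gamma$ we may take $\rho=\sqrt\Gamma$. □

The algorithm does not use $A$, so (4.6) holds for all admissible matrices simultaneously. For a given $A$, the best value of $\eta$ in this bound is $\sqrt{\lambda_m(A)\lambda_M(A)}$. The method cannot compute $\|g_i\|_{A^{-1}}$. However, (4.9), (4.10) and Markov's inequality show that at least half of the iterates satisfy the bound in (4.6) individually, with a larger constant.

If $f$ is convex, then $y_i$ itself satisfies (4.8) with $\widehat A=A$. Omitting the first damping and taking $B_1=I$, the same proof gives the cost $O(K+n\ln(e\Gamma))$. We show next that the additional factor $\sqrt\Gamma$ is a true effect of nonconvexity.

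## 5 A lower bound for all deterministic methods

**Theorem 2** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\Gamma\ge1$, $K\ge C_0\ln^5(e\Gamma)$ and $n\ge C_0\ln^2(\Gamma K)$. For every deterministic method there is a pair $(f,A)$ satisfying Assumption 1 on which its cost is at least $c_0\sqrt\Gamma K$.*

We first build a hard function for the Euclidean norm, in low dimension and with a small Lipschitz constant. We then show that the observed data are also consistent with a function which is smoother, by a factor of order $\sqrt\Gamma$, in another metric.

### 5.1 A tree of wells

The hard function will be a smoothed minimum of increasingly deep convex wells. Each well slopes towards the next one, and can be seen only near certain hidden points. A tree arrangement allows coordinates to be reused.

Define ordered trees recursively. The tree $T_0$ is a single node of level $0$. The tree $T_\ell$ has a root of level $\ell$ with three children of level $\ell-1$. The first two children are roots of copies of $T_{\ell-1}$, and the third is a leaf.

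Fix $L\ge1$. Number the nodes of $T_L$ as $0,1,\dots,N$ in depth-first preorder, so that $N=3(2^L-1)$. Let $\ell(i)$ be the level of node $i$. Let $\mathcal P(i)$ consist of $i$ and its ancestors, with the root $0$ removed.

Assume $n\ge3L(L+3)$, and select $3L$ disjoint *blocks* of $L+3$ coordinates, three for each level $0,\dots,L-1$. A node $i\ge1$ is assigned the block $b(i)$ determined by its level and its position among its siblings. Write $x^b$ for the component of $x$ in block $b$, and $x^{[i]}=x^{b(i)}$.

Node $i+1$ is the first child of $i$, the next sibling of $i$, or the next sibling of the parent of $i$. Consequently:

- **(T1)** $\ell(i+1)\le\ell(i)+1$ and $\mathcal P(i+1)\subseteq\mathcal P(i)\cup\{i+1\}$;
- **(T2)** the nodes of $\mathcal P(i)\cup\{i+1\}$ have distinct blocks;
- **(T3)** the subtree rooted at $i$ is an interval of integers beginning at $i$.

Set
$$G_\ell=60(\ell+3)^2,\qquad R_\ell=\frac{R\,2^\ell}{(\ell+3)^2},$$
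where the absolute constant $R$ is so large that $R_\ell\ge G_\ell^2$ for all $\ell\ge0$. Note that $R_\ell\le R_{\ell+1}\le2R_\ell$ and $\sum_{\ell\ge0}(\ell+3)^{-2}<0.4$. In this section we write $r_i=R_{\ell(i)}$ and $\gamma_i=G_{\ell(i)}$.

Let $a_1,\dots,a_N\in\mathbb R^{L+3}$ satisfy

$$\|a_i\|\le2r_i,\qquad\|a_i-a_j\|>r_i\quad\text{if }i\ne j\text{ and }b(i)=b(j).\tag{5.11}$$

Let $h_\gamma$ be the Huber function, equal to $t^2/2$ for $0\le t\le\gamma$ and to $\gamma t-\gamma^2/2$ for $t\ge\gamma$. For a block $b$ of level $\ell$, let $E_{i,b}=\{a_{i+1}\}$ if $i<N$ and $b=b(i+1)$. Otherwise let $E_{i,b}$ be the closed ball of radius $3R_\ell$ about the origin. For $0\le i\le N$ define

$$P_i(x)=\sum_{j\in\mathcal P(i)}h_{\gamma_j}\big(\|x^{[j]}-a_j\|\big),\qquad U_i(x)=\sum_bh_1\big(\operatorname{dist}(x^b,E_{i,b})\big),\qquad V_i=11\sum_{j=1}^ir_j,$$

and the *well* $W_i=P_i+U_i-V_i$.

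Each $W_i$ is convex with a 2-Lipschitz gradient. The component of $\nabla W_i$ in a block of level $\ell$ has norm at most $G_\ell+1$. Since $h_1$ is increasing and 1-Lipschitz, (T1) gives

$$0\le U_i-U_N\le5r_{i+1}\le10r_i\qquad(i<N).\tag{5.12}$$

Let $Q=\min_iW_i$. Call $i$ *active* at $z$ if $W_i(z)=Q(z)$. Call $j\ge1$ *matched* at $z$ if $\|z^{[j]}-a_j\|\le r_j/2$.

**Lemma 1** *Let $z\in\mathbb R^n$.*

*(i) If $i$ is active at $z$, then every $j\in\mathcal P(i)$ is matched at $z$.*

*(ii) If $N$ is not active at $z$, then every convex combination $p$ of the gradients at $z$ of the active wells satisfies $\|p\|>1/4$.*

*Proof:* All functions are evaluated at $z$.

(i) Let $\pi$ be the parent of $j$, and let $\ell=\ell(j)$. Node $\pi$ has $3\cdot2^{\ell-m}$ descendants of each level $m\le\ell$. By (T3),
$$V_i-V_\pi\le33R\,2^\ell\sum_{m\ge0}(m+3)^{-2}\le13.2\,R\,2^\ell.$$
From $W_i\le W_\pi$ and (5.12) we get
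$$h_{\gamma_j}\big(\|z^{[j]}-a_j\|\big)\le P_i-P_\pi\le V_i-V_\pi+5R_\ell<14R\,2^\ell.$$
Since $h_{\gamma_j}(r_j/2)\ge\gamma_jr_j/4=15R\,2^\ell$, node $j$ is matched.

(ii) Let $m<N$ be the smallest active index. For every $i>m$, active or not, $W_i\ge W_m$ and (5.12) give

$$P_i-P_m\ge11r_i-10r_i=r_i.\tag{5.13}$$

If some term of $P_i$ is on its linear branch, then $\|\nabla P_i\|\ge\gamma_i$. Otherwise $\|\nabla P_i\|^2=2P_i\ge2r_i\ge\gamma_i^2$. Thus $\|\nabla P_i\|\ge\gamma_i$ for all $i>m$.

Write $p=\sum\lambda_i\nabla W_i$ and $p'=\sum\lambda_i\nabla P_i$. For $j\ge1$, let $\Lambda_j$ be the sum of the $\lambda_i$ with $j\in\mathcal P(i)$. By (i), $\Lambda_j>0$ only if $j$ is matched. By (5.11), each block has at most one matched node. Hence, in the block of a matched node $j$, the vector $p'$ equals $\Lambda_j$ times the gradient of $h_{\gamma_j}(\|\cdot-a_j\|)$. In all other blocks $p'$ vanishes. Since $\Lambda_j\ge\Lambda_i$ for $j\in\mathcal P(i)$,

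$$\text{the restriction of }p'\text{ to the blocks of }\mathcal P(i)\text{ has norm at least }\Lambda_i\gamma_i\qquad(i>m).\tag{5.14}$$

In the block of a matched node $j$ we have $\|z^{[j]}\|\le2.5r_j$, so the ball terms vanish there. Therefore the restriction of any $\nabla U_i$ to the blocks of matched nodes has norm at most 1. It is supported in $b(i+1)$.

Suppose that $\|p\|\le1/4$. Then $\|p'\|\le5/4$. Active nodes other than the root are matched, so there are at most three of them on each level. Using $\lambda_i\le\Lambda_i$ and (5.14), we obtain
$$\mu:=1-\lambda_m\le\frac54\cdot3\sum_{\ell\ge0}\frac1{G_\ell}\le\frac1{40}.$$

Let $b=b(m+1)$. By (T1) and (5.13), $h_{\gamma_{m+1}}(\|z^b-a_{m+1}\|)\ge r_{m+1}\ge1$, so $\|z^b-a_{m+1}\|\ge1$. The component of $\nabla U_m$ in $b$ is therefore the unit vector along $z^b-a_{m+1}$. If the component of $p'$ in $b$ is a nonnegative multiple of this vector, then $\|p\|\ge1-2\mu$, a contradiction.

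It follows that $\Lambda_j>0$ for some $j\ne m+1$ with $b(j)=b$, and

$$\|p\|\ge1-2\mu-\Lambda_j\gamma_j.\tag{5.15}$$

By (T2), $j\notin\mathcal P(m)$. The subtree of $j$ contains an active index, necessarily larger than $m$, so (T3) gives $j>m$ and hence $j>m+1$.

The nodes $j$ and $m+1$ have the same level and position. Their parents are thus distinct nodes of equal level, with disjoint subtrees. By (T3), the parent $\pi$ of $j$ satisfies $\pi>m+1$. All nodes of $\mathcal P(\pi)$ are matched, and none of them has block $b$. Restricting $p$ to their blocks and using (5.14), we get
$$\|p\|\ge\Lambda_\pi\gamma_\pi-\mu\ge\Lambda_j\gamma_j-\mu.$$
Adding (5.15) gives $2\|p\|\ge1-3\mu>1/2$, again a contradiction. □

### 5.2 A hard function in low dimension

**Proposition 1** *Let $L\ge1$ and $n\ge3L(L+3)$. For every deterministic method there is $F:\mathbb R^n\to\mathbb R$ with a 10-Lipschitz gradient such that*
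$$F(0)-\inf F\le C\,2^L,\qquad\sup\|\nabla F\|^2\le CL^5,$$
*and $\|\nabla F\|>1/4$ at the first $2^L+1$ evaluation points.*

*Proof:* For points $a_i$ satisfying (5.11), use the regularization of Lasry and Lions [19]:

$$F(x)=\max_z\big\{Q(z)-5\|z-x\|^2\big\}.\tag{5.16}$$

The function $5\|z\|^2-Q(z)$ is 8-strongly convex, so the maximizer $z(x)$ is unique. Moreover, $F(x)+5\|x\|^2$ is the conjugate of that function at $10x$. It is thus convex with a 12.5-Lipschitz gradient, and hence $\nabla F$ is 10-Lipschitz. The optimality condition in (5.16) gives

$$\nabla F(x)=10\,(z(x)-x)\in\operatorname{conv}\{\nabla W_i(z(x)):\ i\text{ active at }z(x)\}.\tag{5.17}$$

In particular, $\|\nabla F\|^2\le3L(G_{L-1}+1)^2\le CL^5$. Also $F\ge Q\ge-V_N\ge-7R\,2^L$. Finally, $W_0(z)\le2R_{L-1}+\|z\|+\|z\|^2$ gives $F(0)\le R\,2^L$.

If $i\ge1$ is active at $z(x)$, then Lemma 1(i) and (5.17) imply

$$\|x^{[i]}-a_i\|\le r_i/2+(\gamma_i+1)/10\le r_i.\tag{5.18}$$

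We now choose the $a_i$ by a resisting oracle [21]. When the method asks for its $k$-th point $x_k$, with $k\le N$, pick $a_k$ such that:

- $\|a_k\|\le2r_k$;
- $a_k$ is at distance greater than $r_k$ from $x_1^{[k]},\dots,x_k^{[k]}$ and from all earlier $a_j$ of the same block.

This is possible by volume, since fewer than $2N<2^{L+3}$ balls of radius $r_k$ are excluded. Answer with the value and gradient of the function $F_k$ obtained from (5.16) on replacing $Q$ by $Q_k=\min_{i<k}W_i$. This function depends only on $a_1,\dots,a_k$.

Let $F$ be defined by the final points $a_1,\dots,a_N$. By (5.18), all indices active at $z(x_k)$ are smaller than $k$. Hence $Q=Q_k$ near $z(x_k)$. By concavity, $z(x_k)$ is also the maximizer defining $F_k(x_k)$. So all the answers are those of $F$. Lemma 1(ii) and (5.17) give $\|\nabla F(x_k)\|>1/4$ for $k\le N$, and $N\ge2^L+1$. □

### 5.3 Hiding the metric

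*Proof of Theorem 2:* Put $M=450/\sqrt\Gamma$. We shall construct $\widetilde f$ and set

$$f(x)=144\,\varepsilon^2M\,\widetilde f\big(x/(12\varepsilon M)\big).\tag{5.19}$$

The scaling is fixed in advance, so the given method for $f$ induces a deterministic method for $\widetilde f$. Prepend an evaluation at the origin.

Let $L\ge1$ satisfy $n\ge50L^2$, and apply Proposition 1. We obtain points $x_1=0,x_2,\dots,x_{2^L+1}$, with values $F_i=F(x_i)$ and gradients $v_i=\nabla F(x_i)$.

Let $\Pi$ be the orthogonal projector onto a uniformly random subspace of dimension $\lfloor n/2\rfloor$. By [10, Lemma 2.2], the projection of a fixed unit vector onto a random subspace of dimension $d<n$ has squared length at most $\beta d/n$ with probability at most $\exp(d(1-\beta+\ln\beta)/2)$, for $0<\beta<1$. Take $\beta=1/3$ and note that $\Pi$ and $I-\Pi$ have rank at least $n/3$. Since $2\cdot4^{L+1}e^{-n/14}<1$, a union bound gives a projector with
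$$\|\Pi(x_i-x_j)\|\ge\tfrac13\|x_i-x_j\|,\qquad\|(I-\Pi)v_i\|\ge\tfrac13\|v_i\|\qquad\text{for all }i,j.$$

Set $A=\Gamma\Pi+(I-\Pi)$. This metric stretches all the observed displacements, yet keeps all the observed gradients large:
$$\|x_i-x_j\|_A\ge\frac{\sqrt\Gamma}3\|x_i-x_j\|,\qquad\frac1{12}<\|v_i\|_{A^{-1}}\le\|v_i\|.$$
As $\nabla F$ is 10-Lipschitz, it follows that
$$\|v_i-v_j\|_{A^{-1}}\le\frac{30}{\sqrt\Gamma}\|x_i-x_j\|_A,\qquad|F_i-F_j-v_j^\top(x_i-x_j)|\le\frac{45}{\Gamma}\|x_i-x_j\|_A^2.$$

Lemma 3 in the Appendix now provides a function $\widetilde f$ with the same values and gradients at the $x_i$, such that $\widetilde f/M$ is $A$-smooth and
$$\widetilde f(0)-\inf\widetilde f\le C\big(2^L+\sqrt\Gamma L^5\big).$$
The method generates the same points on $\widetilde f$ as on $F$. The function $f$ in (5.19) is $A$-smooth, and $\|g\|_{A^{-1}}>\varepsilon$ at the first $2^L$ evaluation points of the original method. For an absolute constant $C_1\ge1$,
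$$f(0)-\inf f\le C_1\varepsilon^2\big(2^L/\sqrt\Gamma+L^5\big).$$

Choose $L=\lfloor\log_2(\sqrt\Gamma K/(2C_1))\rfloor$, so that $L\le\log_2(\Gamma K)$. If $C_0$ is large enough, the hypotheses imply $L\ge1$, $n\ge50L^2$ and $L^5\le K/(2C_1)$. Then $f(0)-\inf f\le\Delta$, and the cost exceeds $2^L\ge\sqrt\Gamma K/(4C_1)$. □

Together with Theorem 1, this gives the following result.

**Corollary 1** *Under the hypotheses of Theorem 2, and if $\sqrt\Gamma K\ge n\ln(e\Gamma)$, the smallest worst-case cost of a deterministic method under Assumption 1 is $\Theta(\sqrt\Gamma\,\Delta/\varepsilon^2)$. This order is attained by DD-BFGS with (B), $c_1=1/4$ and $\eta=\sqrt\Gamma$.*

## 6 Randomized preconditioning

In Section 5 the metric is chosen after the evaluation points are known. We now show that this cannot be avoided. Here the pair $(f,A)$ is fixed before the method makes its random choices.

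The next lemma relates the effect of a Gaussian step to a matrix which is dominated by a multiple of $A$ and can be estimated from one gradient. It uses Gaussian integration by parts, as is customary in random smoothing [22].

**Lemma 2** *Let $f$ be $A$-smooth, $g=g(x)\ne0$, $S\succ0$ and $\Lambda\ge2$. Let $Z$ be a standard Gaussian vector, and let $\tau$ be independent and uniform on $(0,1)$. Put $v=Sg/\|Sg\|$, $\xi=v^\top Z$ and*

$$\widehat H=\tau^{-1}\big(g(x+\tau SZ)-g\big)\big((\Lambda\tau-\xi)Z+v\big)^\top S^{-1}.\tag{6.20}$$

*Then $H=\mathbb E\widehat H$ is symmetric, $-\Lambda A\preceq H\preceq\Lambda A$, and*

$$\mathbb E\big[(\Lambda-\xi)(f(x)-f(x+SZ))\big]=\|Sg\|-\operatorname{tr}(S^2H).\tag{6.21}$$

*Proof:* Mollification preserves $A$-smoothness, and all the assertions pass to the limit by dominated convergence. We may thus assume that $f$ has bounded continuous third derivatives. Integration by parts in $Z$ gives
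$$H=\mathbb E\big[(\Lambda\tau-\xi)\nabla^2f(x+\tau SZ)\big].$$
The bounds on $H$ follow from $\mathbb E|\Lambda\tau-\xi|\le\Lambda/2+1\le\Lambda$.

Let $u(z)=f(x+Sz)-f(x)$. Integration by parts also gives
$$\frac d{dt}\mathbb E\,u(tZ)=t\,\mathbb E\operatorname{tr}\nabla^2u(tZ),\qquad\frac d{dt}\mathbb E\,v^\top\nabla u(tZ)=\mathbb E\big[\xi\operatorname{tr}\nabla^2u(tZ)\big],$$
as well as $\mathbb E[\xi u(Z)]=\mathbb E\,v^\top\nabla u(Z)$. Integrate over $t\in[0,1]$, using $u(0)=0$ and $v^\top\nabla u(0)=\|Sg\|$, to obtain (6.21). □

The curvature term in (6.21) is linear in the covariance $S^2$. This suggests learning the second moments of a random preconditioner, which is a convex problem even when $H$ is indefinite.

Identify $\mathbb R^{1+n^2}$ with the pairs $(t,P)\in\mathbb R\times\mathbb R^{n\times n}$, and let $e_0=(1,0)$. For $g\in\mathbb R^n$, let $J_g$ be the linear map $(t,P)\mapsto Pg$, whose norm is $\|g\|$. Define the convex set
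$$\mathcal X=\big\{X\succeq0:\ e_0^\top Xe_0=1,\ \ \operatorname{tr}(J_gXJ_g^\top)\le\|g\|^2\text{ for all }g\big\}.$$
Summing over the coordinate vectors $g$ shows that $\operatorname{tr}X\le n+1$. Hence $\mathcal X$ has Frobenius diameter at most $4n$.

Let $C_2,C_3$ be sufficiently large absolute constants, and set
$$\Lambda^2=C_2\ln(e\Gamma),\qquad\theta=\frac1{4\Lambda},\qquad\Omega=C_3\,\theta\varepsilon^2n\Gamma^3.$$

**Randomized algorithm**

*Step 1:* Set $x_1=0$, $X_1=e_0e_0^\top$ and $k=1$.

*Step 2:* If $g_k=0$, stop. Otherwise set $J=J_{g_k}$ and
$$S=\theta\Big(JX_kJ^\top+\frac{\|g_k\|^2}{n\Gamma^2}I\Big)^{1/2}.$$

*Step 3:* Draw $Z$ and $\tau$, and compute $\widehat H_k$ by (6.20) at $x_k$. Let $x_{k+1}$ be whichever of $x_k$ and $x_k+SZ$ has the lower function value.

*Step 4:* With $w_k=\min\{1,\Gamma\varepsilon^2/\|g_k\|^2\}$, define the linear function
$$\widehat\ell_k(X)=w_k\big(\theta\,g_k^\top JXe_0-\theta^2\operatorname{tr}(JXJ^\top\widehat H_k)\big).$$
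Let $X_{k+1}$ be the projection of $X_k+\frac n{\Omega\sqrt k}\nabla\widehat\ell_k$ onto $\mathcal X$. Increase $k$ by one and return to Step 2.

**Theorem 3** *For every pair $(f,A)$ satisfying Assumption 1, the expected cost of the randomized algorithm is at most $C(K\ln(e\Gamma)+n^4\Gamma^6)$.*

*Proof:* Let $\mathbb E_k$ denote expectation conditional on the history before i.i.d. draw $k$. Put $H_k=\mathbb E_k\widehat H_k$, $\ell_k=\mathbb E_k\widehat\ell_k$ and $q=\|g_k\|_{A^{-1}}^2\ge\|g_k\|^2/\Gamma$. The gradient of $f$ is $\Gamma$-Lipschitz in the Euclidean norm, and

$$\operatorname{tr}S^2\le2\theta^2\|g_k\|^2,\qquad\|S^{-1}\|\le\frac{\sqrt n\,\Gamma}{\theta\|g_k\|}.\tag{6.22}$$

Let $D=f_k-f(x_k+SZ)$. Then $|D|\le\|g_k\|\|SZ\|+\Gamma\|SZ\|^2/2$, so $\mathbb E_kD^2\le C\Gamma^2\|g_k\|^4$.

If $|\xi|\le\Lambda$, then $(\Lambda-\xi)D\le2\Lambda(f_k-f_{k+1})$. By the Cauchy–Schwarz inequality, the event $|\xi|>\Lambda$ contributes at most $C\Gamma^2q\,e^{-\Lambda^2/8}$ to the left side of (6.21). This is at most $\theta q/4$ if $C_2$ is large. Hence
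$$2\Lambda\,\mathbb E_k(f_k-f_{k+1})\ge\|Sg_k\|-\operatorname{tr}(S^2H_k)-\theta q/4.$$

Since $X_k\succeq0$ and $e_0^\top X_ke_0=1$, we have $\|Sg_k\|\ge\theta g_k^\top JX_ke_0$. Since $\operatorname{tr}H_k\le\Lambda n\Gamma$, the multiple of $I$ in $S^2$ contributes at most $\theta^2\Lambda q=\theta q/4$ to the trace. Using $w_k\le1$, we conclude that
$$2\Lambda\,\mathbb E_k(f_k-f_{k+1})\ge\ell_k(X_k)-w_k\theta q/2.$$

Let $X_*=uu^\top$ with $u=(1,A^{-1})$. Then $X_*\in\mathcal X$, and $H_k\preceq\Lambda A$ gives
$$\ell_k(X_*)\ge w_k(\theta q-\theta^2\Lambda q)=\tfrac34w_k\theta q.$$
If $q>\varepsilon^2$, then $w_kq\ge\varepsilon^2$, and therefore

$$\theta\varepsilon^2/4\le2\Lambda\,\mathbb E_k(f_k-f_{k+1})+\ell_k(X_*)-\ell_k(X_k).\tag{6.23}$$

By (6.20), (6.22) and Gaussian moment bounds, $\mathbb E_k\|\widehat H_k\|_F^2\le Cn^2\Gamma^4\Lambda^2$. Also $\|\nabla\widehat\ell_k\|_F\le\Gamma\varepsilon^2(\theta+\theta^2\|\widehat H_k\|_F)$. Thus $\mathbb E_k\|\nabla\widehat\ell_k\|_F^2\le\Omega^2$ if $C_3$ is large.

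For projected gradient ascent with nonincreasing steps $\sigma_k$ on a convex set of diameter $d$, the regret after $T$ rounds is at most $d^2/(2\sigma_T)+\frac12\sum_{k\le T}\sigma_k\|\nabla\widehat\ell_k\|_F^2$ [28]. Hence, along every sample path and for every $T$,

$$\sum_{k=1}^T\big(\widehat\ell_k(X_*)-\widehat\ell_k(X_k)\big)\le8n\Omega\sqrt T+\frac n{2\Omega}\sum_{k=1}^T\frac{\|\nabla\widehat\ell_k\|_F^2}{\sqrt k}.\tag{6.24}$$

Let $T$ be the number of iterates preceding the first one with $\|g_k\|_{A^{-1}}\le\varepsilon$, truncated at an integer $k_0$. The event $\{k\le T\}$ is determined before draw $k$. So the right side of (6.24) has expectation at most $9n\Omega\sqrt{\mathbb ET}$. Summing (6.23) and taking expectations, we get
$$\mathbb ET\le32\Lambda^2K+36C_3n^2\Gamma^3\sqrt{\mathbb ET}.$$
It follows that $\mathbb ET\le64\Lambda^2K+Cn^4\Gamma^6$. Let $k_0\to\infty$, and note that each iteration uses two evaluations. □

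For example, take $\Gamma=n$ and $K=n^{10}$ with $n$ large. The optimal deterministic cost is then $\Theta(n^{10.5})$, whereas the randomized algorithm costs $O(n^{10}\ln n)$.

## 7 Conclusions and future works

In the range of Corollary 1, ignorance of the preconditioner costs deterministic methods exactly a factor of order $\sqrt\Gamma$ on nonconvex problems. The two damped vectors of [2] suffice to attain this limit. The first controls the trace of the matrices in the unknown metric, and the second controls their determinant. For sufficiently long runs, randomization lowers the factor to $O(\ln(e\Gamma))$.

These are worst-case statements in exact arithmetic, and we report no numerical experiments. Theorem 1 concerns the full BFGS matrix and a fixed $\eta$. It does not cover the limited memory preconditioners of [2], and it makes no claim of superlinear convergence. Theorem 2, on the other hand, applies to those preconditioners as well.

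It would be useful to attain the bound of Theorem 1 with an adaptive $\eta$ or with limited memory, and to settle the regime $\sqrt\Gamma K\ll n$. We also do not know whether the logarithm in Theorem 3 is necessary, or how far its large additive term can be reduced.

## Appendix

The following is a variant, with a lower bound added, of the dimension-free extension theorem of Wells [27] and Le Gruyer [23]. The convex envelope formula is that of [3].

**Lemma 3** *Let $A\succ0$ and $M>0$. Suppose that finitely many triples $(x_i,F_i,v_i)$ satisfy, for all $i,j$,*
$$\|v_i-v_j\|_{A^{-1}}\le\frac M5\|x_i-x_j\|_A,\qquad|F_i-F_j-v_j^\top(x_i-x_j)|\le\frac M{10}\|x_i-x_j\|_A^2.$$
*Then there is $\widetilde f$ such that $\widetilde f/M$ is $A$-smooth, $\widetilde f(x_i)=F_i$, $\nabla\widetilde f(x_i)=v_i$, and*
$$\widetilde f\ge F_{\rm low}:=\min_i\Big\{F_i-\frac{\|v_i\|_{A^{-1}}^2}{2M}\Big\}.$$

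*Proof:* After a linear change of variables, $A=I$. Put
$$u_i^\pm(x)=F_i+v_i^\top(x-x_i)\pm\frac M2\|x-x_i\|^2.$$
With $\sigma=\|x-x_i\|^2+\|x-x_j\|^2$ we have $\|x_i-x_j\|^2\le2\sigma$, and so
$$u_i^+(x)-u_j^-(x)=F_i-F_j-v_j^\top(x_i-x_j)+(v_i-v_j)^\top(x-x_i)+\frac M2\sigma\ge M\sigma\Big(\frac12-\frac15-\frac{\sqrt2}5\Big)\ge0.$$

Let $\Phi$ be the convex envelope of $\min_iu_i^++\frac M2\|\cdot\|^2$, and set $\widetilde f=\Phi-\frac M2\|\cdot\|^2$. The functions $u_j^-+\frac M2\|\cdot\|^2$ and $F_{\rm low}+\frac M2\|\cdot\|^2$ are convex minorants. Hence
$$\max\{u_j^-,F_{\rm low}\}\le\widetilde f\le u_j^+\qquad\text{for all }j.$$
This proves the interpolation conditions and the lower bound.

The value $\Phi(x)$ is the infimum of convex combinations of values of quadratics with Hessian $2MI$, taken at points with barycentre $x$. Shifting all these points by $\pm h$ gives
$$\Phi(x+h)+\Phi(x-h)-2\Phi(x)\le2M\|h\|^2.$$
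Thus $\widetilde f+\frac M2\|\cdot\|^2$ is convex and $\widetilde f-\frac M2\|\cdot\|^2$ is concave. Consequently $\nabla\widetilde f$ is $M$-Lipschitz. □

## References

1. Al-Baali, M.: Damped techniques for enforcing convergence of quasi-Newton methods. Optimization Methods and Software **29**, 919–936 (2014)
2. Al-Baali, M., Caliciotti, A., Fasano, G., Roma, M.: Exploiting damped techniques for nonlinear conjugate gradient methods. Mathematical Methods of Operations Research **86**, 501–522 (2017)
3. Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. Journal of Functional Analysis **274**, 3003–3032 (2018)
4. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. Conference on Learning Theory (2020)
5. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM Journal on Numerical Analysis **26**, 727–739 (1989)
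6. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Mathematical Programming **184**, 71–120 (2020)
7. Chewi, S., Bubeck, S., Salim, A.: On the complexity of finding stationary points of smooth functions in one dimension. Algorithmic Learning Theory (2023)
8. Curtis, F.E.: A self-correcting variable-metric algorithm for stochastic optimization. International Conference on Machine Learning (2016)
9. Dai, Y.H.: Convergence properties of the BFGS algorithm. SIAM Journal on Optimization **13**, 693–701 (2002)
10. Dasgupta, S., Gupta, A.: An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures and Algorithms **22**, 60–65 (2003)
11. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
12. Gao, W., Chu, Y.C., Ye, Y., Udell, M.: Gradient methods with online scaling. arXiv:2411.01803 (2024)
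13. Gao, W., Goldfarb, D.: Block BFGS methods. arXiv:1609.00318 (2016)
14. Goldfarb, D., Ren, Y., Bahamou, A.: Practical quasi-Newton methods for training deep neural networks. arXiv:2006.08877 (2020)
15. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. Conference on Learning Theory (2023)
16. Jin, Q., Jiang, R., Mokhtari, A.: Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. arXiv:2404.16731 (2024)
17. Jordan, M.I., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M.: Deterministic nonsmooth nonconvex optimization. Conference on Learning Theory (2023)
18. Kunstner, F., Portella, V.S., Schmidt, M., Harvey, N.: Searching for optimal per-coordinate step-sizes with multidimensional backtracking. Advances in Neural Information Processing Systems (2023)
19. Lasry, J.M., Lions, P.L.: A remark on regularization in Hilbert spaces. Israel Journal of Mathematics **55**, 257–266 (1986)
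20. Li, D.H., Fukushima, M.: A modified BFGS method and its global convergence in nonconvex minimization. Journal of Computational and Applied Mathematics **129**, 15–35 (2001)
21. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
22. Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Foundations of Computational Mathematics **17**, 527–566 (2017)
23. Le Gruyer, E.: Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. Geometric and Functional Analysis **19**, 1101–1118 (2009)
24. Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM–AMS Proceedings, vol. 9, pp. 53–72 (1976)
25. Powell, M.J.D.: Algorithms for nonlinear constraints that use Lagrangian functions. Mathematical Programming **14**, 224–248 (1978)
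26. Vavasis, S.A.: Black-box complexity of local minimization. SIAM Journal on Optimization **3**, 60–80 (1993)
27. Wells, J.C.: Differentiable functions on Banach spaces with Lipschitz derivatives. Journal of Differential Geometry **8**, 135–152 (1973)
28. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. International Conference on Machine Learning (2003)
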